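# A sharp factor $\sqrt2$ in the linear convergence of epsilon-subgradient descent methods under inverse growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the rate of epsilon-subgradient descent methods under the inverse growth condition with their rate on quadratics. The methods include the resolvent method and the serious steps of the proximal bundle method. Suppose that a closed proper convex function has a minimizer and satisfies the condition with modulus $\mu$. We show that for every constant stepsize and every descent parameter, each sequence of iterates converges at least as fast as the slowest one for the quadratic with modulus $\sqrt2\,\mu$. No constant below $\sqrt2$ works for all stepsizes and dimensions, and none below $7/5$ works for all stepsizes in the plane. For small variable stepsizes we obtain the same limiting exponent, which does not depend on the descent parameter. In each fixed finite dimension the exponent is strictly better when the stepsizes are small enough.

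**Key words.** resolvent method – bundle method – inverse growth condition – error bound – R-linear convergence

## 1. Introduction

This paper concerns the speed of the $\epsilon$-subgradient descent methods studied by Correa and Lemaréchal [4] and by Robinson [13]. Such a method has stepsizes $t_n$ and a descent parameter $m\in(0,1]$; the definition is in Sect. 2. The case $m=1$ is the resolvent (proximal point) method, and the serious steps of the proximal bundle method are examples with $m<1$.

Throughout, $f$ is a closed proper convex function on a real Hilbert space $H$, and its minimizing set $X_*$ is nonempty. We write $\phi(x)=f(x)-\min f$, and $\xi(x)$ for the distance from $x$ to $X_*$. The *R-factor* of a sequence $x_n\to x_*$ is $\limsup\|x_n-x_*\|^{1/n}$. The hypothesis on $f$ in [13] is that $\partial f^*$ be locally upper Lipschitzian at the origin, which can be stated as follows.

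**Definition 1.** *The function $f$ satisfies the* inverse growth condition *with modulus $\mu>0$ if there is $\delta>0$ such that*
$$\xi(x)\le\mu\|x^*\|\quad\text{whenever } x^*\in\partial f(x) \text{ and } \|x^*\|\le\delta. \tag{1}$$

The model case is the quadratic $x^2/(2\mu)$ on $\mathbb R$. We ask how much speed can be lost in passing from this function to an arbitrary one with the same modulus.

Take a constant stepsize $t$, and put $\tau=t/\mu$ and $\nu=m^{-1}-1$. On the quadratic, the largest possible R-factor is the root $\rho=\rho(\tau,m)\in(0,1)$ of
$$\rho=\tau^{-1}(1-\rho)+\left[\nu(1-\rho^2)\right]^{1/2}. \tag{2}$$
In particular $\rho(\tau,1)=1/(1+\tau)$, and for each $m$ we have $\rho(\tau,m)=1-\tau+o(\tau)$ as $\tau\to0$.

For small $\tau$ the earlier bounds under (1) are well short of this. Rockafellar [14] and Luque [12] obtained the factor $(1+\tau^2)^{-1/2}$ for the resolvent method, and for general monotone operators this is optimal; see Tao and Yuan [15]. For the whole class of descent methods Robinson obtained
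$$\theta=\left[1-m\tau/(1+\tau)\right]^{1/2}=1-m\tau/2+o(\tau).$$
Later analyses use quadratic growth or a Łojasiewicz inequality. See Bolte, Nguyen, Peypouquet and Suter [3], Theorem 2.3 of Díaz and Grimmer [7] for the bundle method, and Theorem 4.2 of Liao, Ding and Zheng [11] for the resolvent method. Near the minimum, (1) supplies these two properties in the forms $\phi(x)\ge\xi(x)^2/(2\mu)$ and $\phi(x)\le\mu\|x^*\|^2$. With those constants, the results just cited give nothing smaller than $1-\tau/2+o(\tau)$.

We show that the correct coefficient is $1/\sqrt2$. For every $\tau$ and $m$ the R-factor is at most $\rho(\tau/\sqrt2,m)$, a number that is always smaller than $\theta$. For no $m$ can $\sqrt2$ be replaced by a smaller constant valid for all stepsizes and dimensions. The examples that prove this use small stepsizes; we do not determine the exact worst R-factor for a given $\tau$. As in [13], null steps of the bundle method are not counted.

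The source of the constant is easiest to see on a smooth gradient trajectory. Along it, $(\xi^2)'\le-2\phi$ by convexity and $\phi'\le-\xi^2/\mu^2$ by (1). Each quantity drives the other down, and $\phi+\xi^2/(\sqrt2\mu)$ decays with exponent $\sqrt2/\mu$. Adding a function value to a squared distance is a familiar device in sublinear estimates, such as Güler's [9]. The work here lies in keeping the constant for long and inexact steps, and in constructing functions for which both inequalities are nearly equalities at all times.

Three sections follow. Section 2 describes the methods and computes their rate on quadratics. Section 3 proves the upper bounds, for constant and for variable stepsizes. Section 4 gives the examples, and then shows that for small stepsizes the exponent improves in each fixed finite dimension.

## 2. The class of methods

In this section we define the methods, restate the definition in a form suited to our estimates, and collect their basic properties.

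From a point $x_0\in\operatorname{dom}f$ the iterates are generated by
$$x_{n+1}=x_n-t_nd_n^*,\qquad d_n^*\in\partial_{\epsilon_n}f(x_n), \tag{3}$$
where $x^*\in\partial_\epsilon f(x)$ means that $f(z)\ge f(x)+\langle x^*,z-x\rangle-\epsilon$ for all $z$. Each step has to pass the descent test
$$f(x_{n+1})\le f(x_n)-m\left(t_n\|d_n^*\|^2+\epsilon_n\right). \tag{4}$$
Of the stepsizes we require that
$$0<t_n\le t^*<\infty,\qquad T_n:=t_0+\dots+t_{n-1}\to\infty. \tag{5}$$
We write $\phi_n=\phi(x_n)$, $\xi_n=\xi(x_n)$, and $h=\nu t^*$.

It is convenient to measure the error in $d_n^*$ at the new point. Put $\eta_n=t_n\|d_n^*\|^2+\epsilon_n-(\phi_n-\phi_{n+1})$. The affine minorant of $f$ given by (3) has the value $f(x_{n+1})-\eta_n$ at $x_{n+1}$. Hence the inclusion in (3) and the test (4) are together equivalent to
$$d_n^*\in\partial_{\eta_n}f(x_{n+1}),\qquad 0\le\eta_n\le\nu(\phi_n-\phi_{n+1}). \tag{6}$$
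For $m=1$ this says that $x_{n+1}=(I+t_n\partial f)^{-1}(x_n)$, and such a step satisfies (6) for every other $m$ too. A bundle step applies the resolvent of a convex minorant $\hat f$ of $f$. In that case we may take $\eta_n=f(x_{n+1})-\hat f(x_{n+1})$, and the last inequality in (6) is the usual test for a serious step.

Next we verify the statements about (2). Let $f(x)=x^2/2$ on $\mathbb R$, so that $\mu=1$ and $t=\tau$. Here $x^*\in\partial_\eta f(x)$ exactly when $(x-x^*)^2\le2\eta$. By (6), a step from $x\neq0$ to $\sigma x$ is allowed exactly when $|\sigma|\le1$ and
$$\left|\sigma-\tau^{-1}(1-\sigma)\right|\le\left[\nu(1-\sigma^2)\right]^{1/2}.$$
The left side is at least $|\sigma|-\tau^{-1}(1-|\sigma|)$. The difference of the two sides of (2) increases strictly on $[0,1]$ and changes sign there. Thus (2) has a unique root $\rho$, every allowed step has $|\sigma|\le\rho$, and $\sigma=\rho$ is allowed. From (2) we get $1-\rho\le\tau$, and then $(1-\rho)/\tau\to1$ as $\tau\to0$.

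For the step from $1$ to $\rho$, the test (4) holds with equality. With $d=(1-\rho)/\tau$ this gives
$$1-\rho^2=m\left[2\tau d^2+(1-d)^2\right]\ge 2m\tau/(1+2\tau).$$
Replacing $\tau$ by $\tau/\sqrt2$, we find that $\rho(\tau/\sqrt2,m)<\theta$, as stated in Sect. 1.

The following facts are essentially in [4] and [13]. We include the short proof.

**Theorem 1.** *Suppose that (3), (4), and (5) hold. Then $\phi_n$ decreases to zero, and $t_n\|d_n^*\|^2$ and $\eta_n$ converge to zero. For $z\in\operatorname{dom}f$ and $i\le j$,*
$$\|x_j-z\|^2+2\sum_{n=i}^{j-1}t_n\left[f(x_{n+1})-f(z)\right]\le\|x_i-z\|^2+2h(\phi_i-\phi_j). \tag{7}$$

*Proof.* By (4) the sequence $\{\phi_n\}$ is nonincreasing. By (4) and (6), the sequences $\{t_n\|d_n^*\|^2\}$ and $\{\eta_n\}$ are summable. Expand the square of $x_n-z=(x_{n+1}-z)+t_nd_n^*$ and use (6) to obtain
$$\|x_n-z\|^2\ge\|x_{n+1}-z\|^2+t_n^2\|d_n^*\|^2+2t_n\left[f(x_{n+1})-f(z)-\eta_n\right]. \tag{8}$$
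Since $t_n\eta_n\le h(\phi_n-\phi_{n+1})$, summation gives (7). With $i=0$ and $z\in X_*$, (7) shows that $T_j\phi_j$ is bounded. Hence $\phi_j\to0$. □

So far the inverse growth condition has played no part. In the next section we combine it with (6) and (8) to obtain rates.

## 3. Bounds on the convergence rate

We first need some consequences of (1) with their best constants. For $s>0$ let
$$f_s(x)=\min_z\left\{f(z)+\|x-z\|^2/(2s)\right\}$$
be the Moreau envelope of $f$. It is convex and differentiable, and if $z$ attains the minimum then $\nabla f_s(x)=(x-z)/s\in\partial f(z)$.

Inequality (9) below appears in [13] with $2(\mu\epsilon)^{1/2}$ as its last term. It is derived there from a single resolvent. We use all the resolvents together, following De Giorgi's idea of integrating with respect to the parameter of the envelope (see [2, Theorem 3.1.4]). For the constant in the first inequality of (10), compare [8].

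**Theorem 2.** *Let $f$ satisfy (1). If $x^*\in\partial_\epsilon f(x)$ and $\|x^*\|+(2\epsilon/\mu)^{1/2}<\delta$, then*
$$\xi(x)\le\mu\|x^*\|+(2\mu\epsilon)^{1/2}. \tag{9}$$
*If $2\phi(x)<\mu\delta^2$, then for each $s>0$,*
$$\xi(x)^2\le2\mu\phi(x),\qquad\|\nabla f_s(x)\|\ge\frac{\xi(x)}{\mu+s},\qquad f(x)-f_s(x)\ge\frac{s\,\xi(x)^2}{2\mu(\mu+s)}. \tag{10}$$

*Proof.* Put $g=f-\langle x^*,\cdot\rangle$, so that $g(x)\le\inf g+\epsilon$. Let $b$ be the positive part of $\min\{\xi(x),\mu\delta\}-\mu\|x^*\|$. Let $z_s$ attain the minimum defining $g_s(x)$, and put $r_s=\|x-z_s\|/s$. Then $x^*+(x-z_s)/s\in\partial f(z_s)$.

If $\|x^*\|+r_s\le\delta$, then (1) gives $\xi(x)\le sr_s+\mu(\|x^*\|+r_s)$. Otherwise $\mu r_s>\mu\delta-\mu\|x^*\|$. In both cases
$$r_s\ge b/(\mu+s). \tag{11}$$
For $s'>s$, using $z_s$ as a trial point shows that
$$g_s(x)-g_{s'}(x)\ge(s'-s)(s/s')\,r_s^2/2.$$
Insert (11), sum over a partition of an interval $[s_0,s]$, and let the mesh tend to zero. Then use $g_{s_0}(x)\le g(x)$ and let $s_0\to0$. The result is
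$$g(x)-g_s(x)\ge\frac{b^2}{2}\int_0^s\frac{d\sigma}{(\mu+\sigma)^2}=\frac{s\,b^2}{2\mu(\mu+s)}. \tag{12}$$
The left side is at most $\epsilon$, so letting $s\to\infty$ gives $b^2\le2\mu\epsilon$. Therefore
$$\min\{\xi(x),\mu\delta\}\le\mu\|x^*\|+(2\mu\epsilon)^{1/2}<\mu\delta,$$
which proves (9).

Now take $x^*=0$ and $\epsilon=\phi(x)$. Then $b=\xi(x)$, and (9), (11), and (12) give the three parts of (10). □

We now apply this to a sequence satisfying (3), (4), and (5). In the proofs of this section we replace $f$ by $\mu(f-\min f)$ and $t_n$ by $t_n/\mu$. This leaves the iterates unchanged and makes $\mu=1$ and $\min f=0$. By Theorem 1 we may also discard finitely many iterates so that $2\phi_0<\delta^2$. Then (10) holds at every $x_n$.

As in [13], the function values control the error in the iterates. Let $u_n$ be the projection of $x_n$ on $X_*$. For $j\ge n$, (7) and (10) give $\|x_j-u_n\|^2\le2(1+h)\phi_n$. Hence $\{x_n\}$ is a Cauchy sequence, its limit $x_*$ belongs to $X_*$, and
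$$\|x_n-x_*\|^2\le8(1+h)\phi_n. \tag{13}$$

Next we derive discrete counterparts of the two differential inequalities in Sect. 1. Setting $z=u_n$ in (8) gives the first:
$$\xi_n^2-\xi_{n+1}^2\ge t_n^2\|d_n^*\|^2+2t_n(\phi_{n+1}-\eta_n). \tag{14}$$

For the second, a direct use of (4) would lose a factor $m$. We therefore follow the envelope in place of $f$, as Davis and Drusvyatskiy [6] do for stochastic methods. Fix $s>0$, and put $w=s/(1+s)$ and $F_n=f_s(x_n)$. By (10),
$$0\le F_n\le\phi_n-w\,\xi_n^2/2. \tag{15}$$
Let $v=\nabla f_s(x_{n+1})$ and $z=x_{n+1}-sv$. Convexity of $f_s$ gives $F_n-F_{n+1}\ge t_n\langle d_n^*,v\rangle$, while (6) gives
$$s\langle d_n^*,v\rangle\ge\phi_{n+1}-f(z)-\eta_n=(\phi_{n+1}-F_{n+1})+s\|v\|^2/2-\eta_n.$$
Applying (10) to the first two terms on the right, we obtain
$$F_n-F_{n+1}\ge t_n(1-w)\left[(1-w/2)\,\xi_{n+1}^2-\eta_n/w\right]. \tag{16}$$

When $m=1$ we take instead $s=w=0$ and $F_n=\phi_n$, and we omit the term $\eta_n/w$. Then (15) is trivial, and (16) follows from (4) because $\|d_n^*\|\ge\xi_{n+1}$. Indeed $d_n^*\in\partial f(x_{n+1})$, so either (1) applies or $\|d_n^*\|>\delta>\xi_{n+1}$.

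We can now prove the main result.

**Theorem 3.** *Let $f$ be a closed proper convex function on $H$ that has a minimizer and satisfies the inverse growth condition with modulus $\mu$. Suppose that (3) and (4) hold with $m\in(0,1]$ and a constant stepsize $t>0$. Then $\{x_n\}$ converges to a point $x_*\in X_*$, and*
$$\|x_n-x_*\|=o(\rho^n),\qquad\phi_n=o(\rho^{2n}),\qquad\text{where }\rho=\rho\left(\frac{t}{\sqrt2\,\mu},\,m\right).$$

*Proof.* By (13) it suffices to show that $\sum\rho^{-2n}\phi_n$ converges. We sum the inequalities above with geometric weights, a technique also used in [10], and so reduce them to a system in two unknowns.

Let $q>1$ be any number for which $\omega:=[\nu(q^2-1)]^{1/2}$ is less than $1$, and suppose that $\sum q^{2n}\phi_n=\infty$. Choose $s$ so that $w=\omega$. Write $S_K[a_n]=\sum_{n=1}^Kq^{2n}a_n$. For any nonnegative sequence $\{a_n\}$,
$$S_K[a_{n-1}-a_n]\le q^2a_0+(q^2-1)S_K[a_n]. \tag{17}$$
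By (4), (10), and (17), the ratios $S_K[\xi_n^2]/S_K[2\phi_n]$ and $S_K[\|d_{n-1}^*\|^2]/S_K[2\phi_n]$ are bounded. Along a subsequence they converge to numbers $X^2$ and $D^2$, with $0\le X\le1$ and $D\ge0$. By (6) and (17),
$$\limsup_K S_K[2\eta_{n-1}]/S_K[2\phi_n]\le\omega^2.$$

From (6) we have $\phi_n-\eta_{n-1}\le\|d_{n-1}^*\|\,\xi_n$. For large $n$, Theorem 1 and (9) give $\xi_n\le\|d_{n-1}^*\|+(2\eta_{n-1})^{1/2}$. Finitely many terms do not affect the limits, so the inequalities of Schwarz and Minkowski yield
$$1-\omega^2\le2DX,\qquad X\le D+\omega. \tag{18}$$
Summing (14) and (16) in the same way, and using (17) and (15), we get
$$(q^2-1)X^2\ge t^2D^2+t(1-\omega^2), \tag{19}$$
$$(q^2-1)(1-\omega X^2)\ge t(1-\omega)\left[(2-\omega)X^2-\omega\right]. \tag{20}$$

It remains to show that these inequalities are inconsistent for $q=1/\rho$. For this value, (2) reads
$$q-1=t(1-\omega)/\sqrt2,$$
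so that indeed $\omega<1$. Put $\beta=t(1-\omega)/2>0$. Then $q^2-1=t(1-\omega)(\sqrt2+\beta)$. By (18) we have $X>0$, and we put $p=X^{-2}\ge1$.

The first part of (18), inserted in (19), gives
$$q^2X^2\ge\left[X+t(1-\omega^2)/(2X)\right]^2.$$
Thus $q-1\ge t(1-\omega^2)p/2$, which means that $(1+\omega)p\le\sqrt2$. As $p\ge1$, it follows that
$$p\le\sqrt2-\omega, \tag{21}$$
and hence $p^{1/2}-1\le(p-1)/2\le(1-\omega)/4$. The second part of (18) now gives
$$D/X\ge1-\omega p^{1/2}\ge(1-\omega)(1-\omega/4).$$
Divide (19) by $t(1-\omega)X^2$ and use $(1-\omega/4)^2\ge1-\omega/2$. This yields $\sqrt2+\beta\ge(2-\omega)\beta+(1+\omega)p$, or
$$(1+\omega)p\le\sqrt2-(1-\omega)\beta. \tag{22}$$
In particular (21) is strict, and so $p-\omega<\sqrt2-2\omega\le\sqrt2(1-\omega)$.

Finally, divide (20) by $t(1-\omega)X^2$ and rearrange. Using (22) and the last inequality, we find that
$$\begin{aligned}
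2&\le(\sqrt2+\beta)(p-\omega)+\omega(1+p)\\
&=\sqrt2(1+\omega)p+\beta(p-\omega)-(\sqrt2-1)\,\omega(1+p)\\
&\le2-\sqrt2(1-\omega)\beta+\beta(p-\omega)<2.
\end{aligned}$$
This contradiction completes the proof. □

For the resolvent method Theorem 3 gives the factor $(1+\tau/\sqrt2)^{-1}$, and its proof gives somewhat more. If $m=1$ then $\omega=0$ for every $q$, and (18)–(20) imply that
$$q^2-1-\tau^2\ge\tau X^{-2}\ge\max\left\{\tau,\ 2\tau^2/(q^2-1)\right\}.$$
The R-factor is therefore at most $\Lambda^{-1/2}$, where
$$\Lambda=\max\left\{1+\tau+\tau^2,\ \ 1+\tau^2/2+\tau\left(2+\tau^2/4\right)^{1/2}\right\}.$$
For every $\tau>0$ this is smaller than the factor $(1+\tau^2)^{-1/2}$ of [12, 14].

When the stepsizes vary, we measure progress against their sum $T_n$.

**Theorem 4.** *Let $f$ be as in Theorem 3, and suppose that (3), (4), and (5) hold. Put $L=\mu/\sqrt2+(\mu h)^{1/2}+h$, where $h=(m^{-1}-1)t^*$. Then $\{x_n\}$ converges to a point $x_*\in X_*$, and for some constant $C$,*
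$$\|x_n-x_*\|^2\le C\prod_{k<n}(1+t_k/L)^{-1}.$$
*If in addition $t_n\to0$, then $\limsup T_n^{-1}\log\|x_n-x_*\|\le-1/(\sqrt2\,\mu)$.*

*Proof.* Take $s=(h/2)^{1/2}$ and $b=2s+\sqrt2\,h$. Then $\sqrt2L=1+b\ge(1+s)^2$. Since $t_n\eta_n\le2s^2(\phi_n-\phi_{n+1})$, inequality (16) implies
$$F_n-F_{n+1}\ge t_n(1+s)^{-2}\xi_{n+1}^2-2s(\phi_n-\phi_{n+1}). \tag{23}$$
Define
$$V_n=F_n+\xi_n^2/\sqrt2+b\,\phi_n. \tag{24}$$
From (14), (23), and $F_{n+1}\le\phi_{n+1}$ we get
$$V_n-V_{n+1}\ge t_n\left[(1+s)^{-2}\xi_{n+1}^2+\sqrt2\,\phi_{n+1}\right]\ge(t_n/L)V_{n+1}. \tag{25}$$
We have $V_n\ge b\phi_n$ with $b>0$ if $m<1$, and $V_n\ge\phi_n$ if $m=1$. The first assertion therefore follows from (13). For the second, apply the first to tails of the sequence, for which $t^*$ can be taken arbitrarily small. □

## 4. Sharpness and dependence on the dimension

On the line, a resolvent step that ends outside $X_*$ satisfies $\xi_n=\xi_{n+1}+t|d_n^*|$, so under (1) the R-factor is at most $1/(1+\tau)$. A slower sequence has to turn. Convex functions with spiraling gradient trajectories are known [5], but we also need control of the modulus at every point, including points off the trajectory.

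We obtain this control by taking a convex hull. Convex interpolation is the basic tool of worst-case analysis in [16]. The last step of the next proof is in the spirit of the result of Alvarez, Lasry and Lions [1] that convex envelopes inherit certain differential inequalities.

**Theorem 5.** *Let $Q$ be an orthogonal transformation of $\mathbb R^N$, let $v$ be a unit vector, and let $0<\lambda<1$. Suppose that*
$$A_j:=\sum_{k=1}^{j}\lambda^k\left(\langle v,Q^kv\rangle-\lambda^k\right)\ge0\quad\text{for all }j\ge1. \tag{26}$$
*Put $p_0=(I-\lambda Q)^{-1}v$ and $\mu=\|p_0\|$. Then there is a closed proper convex function $f$ on $\mathbb R^N$, with $X_*=\{0\}$, that satisfies (1) with modulus $\mu$ for every $\delta$. Moreover, whenever $1/t$ is a positive integer, the resolvent method for $f$ with stepsize $t$ and starting point $p_0$ has R-factor $\lambda^t$.*

*Proof.* Put
$$g_n=\lambda^nQ^nv,\qquad p_n=\sum_{k\ge n}g_k,\qquad a_n=\sum_{k\ge n}\|g_k\|^2.$$
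Then $\|p_n\|=\mu\lambda^n=\mu\|g_n\|$. The set $E$ consisting of the points $(p_n,a_n)$ and $(0,0)$ is compact, and hence so is its convex hull. Let
$$f(x)=\min\{a\mid(x,a)\in\operatorname{conv}E\},$$
with $f(x)=+\infty$ if there is no such $a$. This function is closed, proper, convex, and nonnegative, and it vanishes only at the origin.

Let $\ell_n(z)=a_n+\langle g_n,z-p_n\rangle$, and set $A_0=0$. For $j>n$, (26) gives
$$a_j-\ell_n(p_j)=\sum_{k=n}^{j-1}\left(\langle g_n,g_k\rangle-\|g_k\|^2\right)=\lambda^{2n}A_{j-n-1}\ge0.$$
For $j\le n$, the Schwarz inequality gives
$$a_j-\ell_n(p_j)=\sum_{k=j}^{n-1}\left(\|g_k\|^2-\langle g_n,g_k\rangle\right)\ge0.$$
Letting $j\to\infty$ gives $\ell_n(0)\le0$ as well, so $\ell_n\le f$. Equality holds at $p_n$ and at $p_{n+1}$, and therefore $g_n$ is a subgradient of $f$ on the whole segment between them. It follows that the resolvent method travels from $p_n$ to $p_{n+1}=p_n-g_n$ in $1/t$ equal steps. Its R-factor is thus $\lambda^t$.

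To verify (1), let $x^*\in\partial f(x)$ and $\ell(z)=f(x)+\langle x^*,z-x\rangle$. Write $(x,f(x))$ as a convex combination, with positive weights, of finitely many points of $E$. Since $\ell\le f$ and $\ell(x)=f(x)$, each of these points lies on the graph of $\ell$. If $(p_n,a_n)$ is one of them, then
$$a_n-\|g_n\|^2=a_{n+1}\ge\ell(p_{n+1})=a_n-\langle x^*,g_n\rangle.$$
Hence $\|x^*\|\ge\|g_n\|$, which means that $\|p_n\|\le\mu\|x^*\|$. The origin satisfies the same bound, and so by convexity of the norm $\|x\|\le\mu\|x^*\|$. □

If a finite function is wanted, one can replace $f$ by its infimal convolution with $2\|\cdot\|$. This does not change $f^*$ on the ball of radius $2$, so it preserves the iterates, and it preserves (1) for $\delta<2$.

**Theorem 6.** *Let $0<c<\sqrt2$. There are a dimension $N$, a closed proper convex function on $\mathbb R^N$ with a unique minimizer that satisfies the inverse growth condition with some modulus $\mu$, and a starting point, such that for $t=1,\frac12,\frac13,\dots$ the resolvent method has R-factor at least $\exp(-t/(c\mu))$. If $c<7/5$, one can take $N=2$.*

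*Proof.* By Theorem 5 we need only satisfy (26) with $\mu\log(1/\lambda)\le1/c$.

Let $Q$ be the cyclic shift of coordinates in $\mathbb R^N$, and let $v$ be the unit vector in the direction of $(1,\lambda,\dots,\lambda^{N-1})$. Summing two geometric series gives
$$\langle v,Q^kv\rangle=\frac{\lambda^k+\lambda^{N-k}}{1+\lambda^N}\ge\lambda^k\qquad(0\le k\le N).$$
By periodicity $\langle v,Q^kv\rangle\ge\lambda^k$ for every $k\ge0$, so (26) holds. For fixed $\lambda$ and $N\to\infty$, dominated convergence gives
$$\mu^2=\frac{1+2\sum_{k\ge1}\lambda^k\langle v,Q^kv\rangle}{1-\lambda^2}\ \longrightarrow\ \frac{1+\lambda^2}{(1-\lambda^2)^2}.$$
The limit of $\mu\log(1/\lambda)$ is therefore $(1+\lambda^2)^{1/2}\log(1/\lambda)/(1-\lambda^2)$. This tends to $1/\sqrt2$ as $\lambda\to1$, which proves the first assertion.

For the second, identify $\mathbb R^2$ with $\mathbb C$, and let $\alpha$ be the acute angle with $\cos\alpha=5/7$. For small $r>0$ put
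$$\zeta=(1+re^{-i\alpha})^{-1}=\lambda e^{i\gamma}.$$
Take $v=1$, and let $Q$ be multiplication by $e^{i\gamma}$. As $r\to0$ we have $\log(1/\lambda)\sim r\cos\alpha$, $\gamma\sim r\sin\alpha$, and $\mu=|1-\zeta|^{-1}\sim1/r$. Thus $\mu\log(1/\lambda)\to5/7$, and it remains to check (26) for small $r$.

Summing the series, we get
$$rA_j=\operatorname{Re}\left[e^{i\alpha}(1-\zeta^j)\right]-\frac{1-\lambda^{2j}}{2\cos\alpha+r}\ge\frac57-\lambda^j-\frac7{10}=\frac1{70}-\lambda^j.$$
Let $J$ be the integer part of $3\pi/(2\gamma)$. Then $\lambda^J\to\exp(-\frac{3\pi}2\cot\alpha)$, which is less than $1/70$ because $\cot\alpha>1$. So for small $r$ we have $A_j\ge0$ whenever $j\ge J$.

The function $\sigma\mapsto\cos(\sigma\gamma)-\lambda^\sigma$ vanishes at $0$, is concave on $[0,\pi/(2\gamma)]$, and is negative on $[\pi/(2\gamma),3\pi/(2\gamma)]$. Hence the first $J$ terms of the sum in (26) change sign at most once, from positive to negative. For $j\le J$ it follows that $A_j\ge\min\{A_0,A_J\}=0$. □

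Resolvent sequences satisfy (3) and (4) for every $m$, and $\rho(t/(c\mu),m)=1-t/(c\mu)+o(t)$. Given $c<\sqrt2$, apply Theorem 6 with a constant between $c$ and $\sqrt2$ and let $t\to0$. This shows that for each $m$, Theorem 3 becomes false if $\sqrt2$ is replaced by $c$. For $c<7/5$ it becomes false in the plane.

The last assertion of Theorem 4 is sharp in the same sense. To see this, divide the $n$th segment in the proof of Theorem 5 into $n+1$ equal steps.

Our final result shows that the dimension in Theorem 6 has to grow as $c$ approaches $\sqrt2$.

**Theorem 7.** *For each dimension $N$ and each $m\in(0,1]$ there are $c\in(0,\sqrt2)$ and $\bar\tau>0$ with the following property. If $f$ is as in Theorem 3 with $H=\mathbb R^N$, and (3), (4), and (5) hold with $t^*=\bar\tau\mu$, then*
$$\|x_n-x_*\|=O\left(\exp(-T_n/(c\mu))\right).$$

*Proof.* We use the normalizations of Sect. 3. By a *run* we mean a sequence satisfying (3), (4), (5), and $2\phi_0<\delta^2$, for some $f$ on $\mathbb R^N$ with $\mu=1$ and $\min f=0$. Every tail of a run is a run. Let $s$, $b$, and $V_n$ be as in the proof of Theorem 4. For $\sigma\ge0$ write $V[\sigma]$ for $V_n$, where $n$ is the least index with $T_n\ge\sigma$, and use the same notation for the other sequences.

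As $t^*\to0$ we have $L\to1/\sqrt2$. By (25), for each integer $k\ge2$ we can therefore choose $\tau_k\le1/(2k)$ so small that all runs with $t^*=\tau_k$ satisfy
$$V[\sigma']\le(1+1/k)\,e^{-\sqrt2(\sigma'-\sigma)}\,V[\sigma]\qquad(0\le\sigma\le\sigma'\le k). \tag{27}$$
We claim that for some $k$ all these runs also satisfy
$$V[k]\le(1-1/k)\,e^{-\sqrt2k}\,V[0]. \tag{28}$$

Granting the claim, we apply (28) to consecutive blocks of steps, each of duration at most $k+\tau_k$. This gives $V_n=O(e^{-\kappa T_n})$ with
$$\kappa=(\sqrt2k+1/k)/(k+\tau_k)>\sqrt2.$$
As in the proof of Theorem 4, (13) then yields the assertion with $c=2/\kappa$ and $\bar\tau=\tau_k$.

Suppose the claim is false, and for each $k$ choose a run that violates (28). Replace $f$ by $a^{-2}f(x_*+a\,\cdot\,)$ for a suitable $a>0$, and transform the iterates accordingly, so that $x_*=0$ and $V[0]=1$. This does not change the modulus or the stepsizes. All limits below are taken as $k\to\infty$, so that $s$, $b$, and $h$ tend to zero. By (27) and the failure of (28), we have $V[\sigma]\to e^{-\sqrt2\sigma}$ for each $\sigma$.

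From (24) we get $\xi_0^2\le\sqrt2$ and $h\phi_0\le sb\phi_0\le s$. Hence (7), with $i=0$ and $z=u_0$, bounds $\xi[\sigma]^2$ and $\sigma\phi[\sigma]$ uniformly in $\sigma$ and $k$. The function $\phi[\sigma]$ is nonincreasing, and by (14) so is $\xi[\sigma]^2+2h\phi[\sigma]$. By Helly's selection theorem we may assume that $\phi[\sigma]\to\Phi(\sigma)$ and $\xi[\sigma]^2\to U(\sigma)$ for every $\sigma>0$. Then $F[\sigma]$ converges to
$$G(\sigma):=e^{-\sqrt2\sigma}-U(\sigma)/\sqrt2,$$
and $0\le G\le\Phi$.

The product $t_n\phi_{n+1}$ is the integral of $\phi[\cdot]$ over $(T_n,T_{n+1}]$, and similarly for $t_n\xi_{n+1}^2$. Sum (14) and (23) from time $\sigma>0$ onward and use Fatou's lemma to obtain
$$U(\sigma)\ge2\int_\sigma^\infty\Phi,\qquad G(\sigma)\ge\int_\sigma^\infty U. \tag{29}$$
Consequently
$$e^{-\sqrt2\sigma}=G(\sigma)+U(\sigma)/\sqrt2\ge\int_\sigma^\infty\left(U+\sqrt2\,\Phi\right)\ge\int_\sigma^\infty\left(U+\sqrt2\,G\right)=e^{-\sqrt2\sigma}.$$
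So both parts of (29) are equalities, and $\Phi=G$ almost everywhere. Since $G$ is then continuous and $\Phi$ is monotone, they agree everywhere. Thus $U'=-2\Phi$ and $\Phi'=-U$. As both functions are bounded, we conclude that
$$\Phi(\sigma)=\tfrac12e^{-\sqrt2\sigma},\qquad U=\sqrt2\,\Phi.$$

Next apply (7) from time $\sigma$ onward with $z=u[\sigma]$. Because $x_*=0$, this gives
$$\limsup\|u[\sigma]\|^2\le U(\sigma)-2\int_\sigma^\infty\Phi=0,$$
and therefore $\|x[\sigma]\|^2\to U(\sigma)$. Passing to a further subsequence, we may assume that for each positive integer $i$ the points $x[i]$ converge to some $y_i\in\mathbb R^N$, with $\|y_i\|^2=U(i)>0$.

Finally, apply (7) between the times $i<j$ with $z=x[j]$. In the limit this gives
$$U(i)-U(j)-2(j-i)\Phi(j)\le\|y_i-y_j\|^2.$$
With $r=(j-i)/\sqrt2$, this says that $\langle y_i,y_j\rangle\le(1+r)U(j)$. Hence
$$\frac{\langle y_i,y_j\rangle}{\|y_i\|\,\|y_j\|}\le(1+r)e^{-r}\le\left(1+1/\sqrt2\right)e^{-1/\sqrt2}<1.$$
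The unit vectors $y_i/\|y_i\|$ thus have no convergent subsequence, which is impossible in $\mathbb R^N$. This proves (28), and with it the theorem. □

For fixed $m$, let $c_N$ be the infimum of the constants $c$ for which the property in Theorem 7 holds with some $\bar\tau>0$. An example in $\mathbb R^N$ extends to any higher dimension if we give it the value $+\infty$ off that subspace. Theorems 6 and 7 therefore show that $7/5\le c_N<\sqrt2$ for every $N\ge2$, and that $c_N\to\sqrt2$. We do not know the exact value of $c_N$ for any $N\ge2$.
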